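# Log-Concave Integration Based on an Asymptotically Minimal Number of Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformation-based Markov chain Monte Carlo was designed to save random variates, by letting one scalar draw move every coordinate. In this article we determine how far such savings can go for log-concave integration. The task is to estimate the logarithm of the integral of a log-concave function on $\mathbb R^d$ to within $\varepsilon$, where $d^{-A}\le\varepsilon\le1$ for a fixed $A$. The function is accessed by evaluations, with a known inner ball and growth bound.

We give a polynomial-time algorithm whose entire run uses
$$\tfrac d2\log_2(d/\varepsilon)+O(d\log\log d)$$
random bits. A classical adversary argument shows that every algorithm making polynomially many evaluations needs $\frac d2\log_2(d/\varepsilon)-O(d)$ bits in the worst case, so the leading term is exact.

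Enumerating the seeds gives a deterministic, polynomial-space volume algorithm with running time $(d/\varepsilon)^{d/2}(\log d)^{O(d)}$. In this range of accuracy, it halves the leading exponent of Dadush's algorithm and attains that of the Bárány–Füredi lower bound.

## 1 Introduction

Randomness is what makes high-dimensional integration feasible. No deterministic algorithm can approximate the volume of a convex body from polynomially many membership tests (Elekes, 1986; Bárány and Füredi, 1988). Markov chain Monte Carlo (MCMC) can do so (Dyer et al., 1991), and it can integrate log-concave functions as well (Applegate and Kannan, 1991).

Dutta and Bhattacharya (2011) treat the random variates themselves as a cost. Their transformation-based MCMC (TMCMC) draws a single scalar $u$ and applies a bijection, typically $x\mapsto x+uz$ with a move type $z\in\{-1,0,1\}^d$. One of their measures of success is the proportion of simulations saved. However, the move type is random too, and every iteration needs fresh draws. Their proposal therefore leaves a basic question: over a whole computation, how much of the randomness can deterministic transformations replace?

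### 1.1 Overview of the results

We answer this question, to leading order, for log-concave integrands given by an evaluation oracle. At any accuracy $\varepsilon$ between $1$ and an inverse polynomial in $d$, polynomial-time integration is possible with $(\frac12+o(1))\,d\log_2(d/\varepsilon)$ random bits, and no smaller leading constant is possible. Below this threshold, each missing bit doubles the worst-case running time, up to an overall factor $(\log d)^{O(d)}$.

The new part is the algorithm, which rests on two features of TMCMC. First, about $d/\log d$ additive moves along sign vectors smooth a suitably scaled target so much that a very coarse lattice gives the right integral. Second, because the moves are bijections, a long run of the chain can be driven by a short seed. The running time is a large polynomial, and we make no claim of practical efficiency.

Section 2 states the main theorems and Section 3 constructs the algorithm. Section 4 gives applications, Section 5 compares with earlier work, and Section 6 concludes. The main proofs are in the supplement, Sections S-1 to S-7.

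## 2 The cost of integration in random bits

### 2.1 Informal discussion

An algorithm with $b$ random bits and $q$ evaluations can inspect at most $2^bq$ points of a ball, over all its seeds. It cannot distinguish the ball from the convex hull of those points. The hull has nearly full volume only if there are about $(d/\varepsilon)^{d/2}$ of them, and this gives the lower bound.

To match it, we want a chain on a lattice with about $\sqrt{d/\varepsilon}$ values per coordinate. There are two obstacles. An ordinary grid needs about $d/\varepsilon$ values per coordinate, already for a cube, which costs twice as many bits. Moreover, the chain takes polynomially many steps, and together these may consume far less randomness than is needed to name one lattice point.

### 2.2 Formal set-up

Let $B$ be the Euclidean unit ball. Call $f=e^{-h}$ *admissible* with parameter $R\ge4$ if $h:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous, $h\le R$ on $B$, and $h(x)\ge|x|/R-R$ everywhere. The indicator of a convex body between $B$ and $RB$ is an example.

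An algorithm receives $d$, $R$ and $\varepsilon$, and may evaluate $h$ at points of its choice. Its only randomness is a string of independent fair bits. Bits and evaluations are counted in the worst case. A number $\hat Z$ is an *$\varepsilon$-estimate* of $Z$ if $|\log\hat Z-\log Z|\le\varepsilon$.

**Theorem 2.1.** *For every $A\ge1$ there are constants $C,d_0$ and an algorithm with the following property. Let $d\ge d_0$ and $d^{-A}\le\varepsilon\le1$, and let $f$ be admissible with $R\le2^{d^A}$. Then the algorithm runs in time $d^C$, uses at most*
$$\frac d2\log_2\frac d\varepsilon+C\,d\log\log d$$
*random bits, and returns an $\varepsilon$-estimate of $\int f$ with probability at least $1-d^{-A}$.*

The algorithm only tests whether $h(x)\le t$ at rational $(x,t)$, and time is counted in bit operations. The next theorem allows unlimited computation.

**Theorem 2.2.** *Let $d\ge12$ and $0<\varepsilon\le1$. Consider an algorithm that uses at most $b$ random bits and $q$ evaluations, and that succeeds with probability greater than $1/2$ on every input in the stated class.*

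*(a) If it gives $\varepsilon$-estimates of the volumes of convex bodies between $B$ and $2B$, then*
$$2^bq>\Big(\frac d{9\varepsilon}\Big)^{(d-1)/2}.$$

*(b) Let $\varepsilon\le1/14$. If it gives $\varepsilon$-estimates of the mean of $(x_d+2)/4$ under the uniform law on convex bodies between $B$ and $3B\cap\{|x_d|\le2\}$, then $2^bq>\big((d-1)/(56\varepsilon)\big)^{(d-2)/2}$.*

*(c) If it gives $\varepsilon$-estimates of $\int e^{-h}$ for admissible integrands with $\frac12I\preceq\nabla^2h\preceq\frac32I$ in the weak sense, then $2^bq\ge\frac\varepsilon{21}\big(d/(1000\varepsilon)\big)^{d/2}$. This holds even if evaluations also return gradients.*

Part (c) shows that neither smoothness nor gradient-based methods such as Hamiltonian Monte Carlo can lower the leading term.

## 3 Integration by additive transformations on a coarse lattice

Put $\ell=\lceil\log_2d\rceil$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $d^{O(1)}$. Constants $c,C$ depend only on $A$, and $d$ is large. "With high probability" means that the failure probability can be made smaller than any prescribed inverse polynomial. We write $z$ for a uniform vector in $\{\pm1\}^d$, $g$ for a standard Gaussian vector, and $\|x\|_K=\inf\{t>0:x\in tK\}$.

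Section S-7 reduces Theorem 2.1 to the volume of a convex body with $B\subset K\subset d^2B$. It also lets us assume that $d$ is a multiple of a power of four $r\ge d/(8\ell)$.

### 3.1 Choice of the scales

**Proposition 3.1.** *In polynomial time and with $2d$ random bits, one can find, with high probability, a rational affine image $K'$ of $K$ such that $V(x)=d\|x\|_{K'}$ satisfies*
$$\mathbb EV(z)\le2d,\qquad \int e^{-V}=\frac{d!}{d^d}\operatorname{vol}K'\le\ell^{Cd},\qquad \frac{|x|}{\mathrm{poly}}\le V(x)\le6d|x|.$$

### 3.2 Choice of the move types

Set $k=\lceil d/\ell\rceil$ and $L=\sqrt d\,\ell^3$. For an orthogonal matrix $Q$, a $k\times d$ sign matrix $\Gamma$ and $\beta\in[0,1]$, define on $\mathbb R^d\times\mathbb R^k$
$$\Psi_\beta(y,u)=\beta V(Qy+\Gamma^{\mathsf T}u)+(1-\beta)|y|_1+|u|_1 .$$
The term $\Gamma^{\mathsf T}u$ is a sum of $k$ additive TMCMC moves. Write
$$U_\beta(y)=-\log\int e^{-\Psi_\beta(y,u)}\,du,\qquad I(\beta)=\int e^{-\Psi_\beta}.$$
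Direct integration and Hölder's inequality give
$$I(0)=2^{d+k},\qquad I(1)=2^k\int e^{-V},\qquad I(\beta)\le\ell^{Cd}.\tag{3.1}$$
Each $\Psi_\beta$ is convex, positively homogeneous and $\mathrm{poly}$-Lipschitz, and $\Psi_\beta(y,u)\ge|(y,u)|/\mathrm{poly}$.

**Proposition 3.2.** *In polynomial time and with $O(d)$ random bits, one can choose $Q$ and $\Gamma$ such that the columns $q_i$ of $Q$ are multiples of vectors in $\{-1,0,1\}^d$ and, with high probability,*

*(a) $V(\pm q_i)\le L$ for all $i$;*

*(b) $U_\beta$ is convex and $L$-Lipschitz for every $\beta\in[0,1]$.*

Thus $k$ moves reduce the Lipschitz constant from order $d$ to nearly $\sqrt d$.

### 3.3 Validity of a coarse lattice

For a weight $w$ on a rectangular lattice, let
$$\mathcal V_w(\phi)=\min_c\sum_x(\phi(x)-c)^2w(x),\qquad \mathcal E_w(\phi)=\sum_{x\sim x'}(\phi(x)-\phi(x'))^2\max\{w(x),w(x')\},$$
where the second sum is over nearest-neighbour edges.

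**Lemma 3.3.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and $\eta$-Lipschitz, with $\eta\le1/2$ and $w=e^{-U}$ integrable.*

*(a) $\big|\log\sum_{\mathbb Z^n}w-\log\int w\big|\le\eta^2$.*

*(b) If the density proportional to $w$ has Poincaré constant $C_P$, then $\mathcal V_w(\phi)\le3(1+C_P)\,\mathcal E_w(\phi)$ for all bounded $\phi:\mathbb Z^n\to\mathbb R$.*

Neither bound involves $n$, although $U$ can vary by $\eta\sqrt n$ within a cell.

Let $\delta$ be a power of two between $\sqrt\varepsilon/(20L)$ and $\sqrt\varepsilon/(10L)$. Let $\delta'\ge1/\mathrm{poly}$ be a power of two such that every $\Psi_\beta$ is $\varepsilon/(100\delta'\sqrt k)$-Lipschitz in $u$. Put $\Lambda=\delta\mathbb Z^d\times\delta'\mathbb Z^k$, and let $\mu_\beta$ be the law on $\Lambda$ proportional to $e^{-\Psi_\beta}$.

From now on, assume that the conclusions of Propositions 3.1 and 3.2 hold. In particular, $\Psi_\beta$ changes by at most $1/10$ along every edge of $\Lambda$.

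**Proposition 3.4.** *Let $\beta\in[0,1]$ and $w=e^{-\Psi_\beta}$.*

*(a) $\delta^d\delta'^k\sum_\Lambda w$ is an $(\varepsilon/50)$-estimate of $I(\beta)$. The same holds with both spacings halved.*

*(b) $\mathcal V_w(\phi)\le\mathrm{poly}\cdot\mathcal E_w(\phi)$ for every $\phi:\Lambda\to\mathbb R$ that is constant outside $\{\Psi_\beta\le d^2\}$.*

### 3.4 Advantages of bijective moves

In the variable $Qy+\Gamma^{\mathsf T}u$, every lattice step is an additive TMCMC move with a fixed scalar. After adding a slice variable, we can write accepted and rejected steps together as permutations of a finite set. Such permutations can be composed with very few random bits.

**Proposition 3.5.** *There is an even integer $S=\frac d2\log_2(d/\varepsilon)+O(d\log\ell)$ with the following property. For each rational $\beta\in[0,1]$ of polynomial bit length, a deterministic polynomial-time map sends each $s\in\{0,1\}^S$ either to "fail" or to a point $X_\beta(s)\in\Lambda$ with $\Psi_\beta\le d^2$. For uniform $s$, the output is within $e^{-c\ell^2}$ of $\mu_\beta$ in total variation.*

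All but $O(d\log\ell)$ of these bits select the starting point. The complete method is a form of path sampling (Gelman and Meng, 1998).

---

**Algorithm 3.1.** Volume from a single short seed

- Input: a convex body $K$ as above and an accuracy $\varepsilon$.

1. Choose $K'$, $Q$ and $\Gamma$ by Propositions 3.1 and 3.2.
2. Draw one $s\in\{0,1\}^S$. List its neighbours in a fixed expander graph of polynomial degree.
3. For each $\beta$ in a uniform grid of polynomial size, average $(\Psi_0-\Psi_1)(X_\beta(s'))$ over the neighbours $s'$. Count a failure as $0$.
4. Average over $\beta$ to estimate $\log I(1)-\log I(0)$.

- Output: the corresponding value of $\operatorname{vol}K$, from (3.1) and Proposition 3.1.

---

## 4 Applications

### 4.1 Exchanging randomness for time

**Corollary 4.1.** *Under the assumptions of Theorem 2.1, let $0\le b\le\frac d2\log_2(d/\varepsilon)$ be an integer. With $b$ random bits, polynomial space and time*
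$$2^{-b}(d/\varepsilon)^{d/2}(\log d)^{O(d)},$$
*one can compute an $\varepsilon$-estimate of $\int f$ with probability at least $1-2d^{-A}$. For $b=0$ the algorithm is deterministic and always correct. For each $b$, the time is optimal up to a factor $(\log d)^{O(d)}$.*

*Proof.* Draw the first $b$ bits of the seed, run Theorem 2.1 on every completion, and return the median. The median can be found in polynomial space by bisection, repeating the enumeration each time. By Markov's inequality, at least half the completions fail with probability at most $2d^{-A}<1$. For $b=0$ this event is deterministic, so it does not occur. Optimality follows from Theorem 2.2(a). ∎

### 4.2 Posterior expectations and ratios of normalizing constants

By a union bound, one seed serves any fixed list of polynomially many admissible integrands. The bit count of Theorem 2.1 therefore also covers Bayes factors between admissible models. It covers a posterior expectation $\int\varphi f/\int f$ whenever $f$ and $\varphi f$ are both admissible. For $\varepsilon\le1/14$, Theorem 2.2(b) shows that the leading term is again exact.

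For a numerical illustration, take the sizes in the Rongelap example of Dutta and Bhattacharya (2011), namely $d=160$ and $q=5.5\times10^7$. At $\varepsilon=0.1$, Theorem 2.2(a) requires more than 568 bits. This is a worst-case statement and says nothing about that particular posterior.

## 5 Comparison with existing methods

**Randomized algorithms.** Work on volume has concentrated on the number of evaluations. For example, Cousins and Vempala (2018) use $\tilde O(d^3/\varepsilon^2)$ of them on well-rounded bodies, with a fresh random vector at each step. Applying the generator of Nisan and Zuckerman (1996) to a grid walk is a standard route to $O(d\log d)$ bits. That route loses an unspecified constant factor, which becomes a power of the running time when seeds are enumerated. Heinrich et al. (2004) count random bits for smooth integrands in fixed dimension. We know of no earlier determination of the leading term in high dimension.

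**Deterministic algorithms.** Dadush (2015), improving on Dadush and Vempala (2013), approximates volume within $(1+\theta)^d$ in time $2^{O(d)}(1+1/\theta)^d$ and polynomial space. The lower bound of Bárány and Füredi (1988) has exponent $d/2$. Corollary 4.1 closes this gap in the leading exponent for $1/\mathrm{poly}\le\theta\le1/d$. It does not address constant $\theta$. Arya et al. (2023) obtain the exponent $d/2$ for convex coverings and polytope approximation, with a randomized exponential-time construction.

**Sources of the techniques.**

- Theorem 2.2(a) is the argument of Elekes and of Bárány and Füredi, applied to all seeds at once. Part (c) uses fooling functions in the manner of Hinrichs et al. (2014).
- The convex programme behind Proposition 3.1 adapts that of Dadush and Vempala (2013).
- Proposition 3.2 uses a weak form of Milman's low $M^*$-estimate (see Pisier, 1989). Artstein-Avidan and Milman (2006) studied such estimates with reduced randomness.
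- Kannan and Vempala (1997) compared lattice counts with volumes by randomized rounding.
- Neal (2012) expressed MCMC updates as permutations. We compose ours by the derandomized squaring of Rozenman and Vadhan (2005).

## 6 Summary, conclusions and future work

For admissible log-concave integrands and accuracy $d^{-A}\le\varepsilon\le1$, polynomial-time integration costs $\frac d2\log_2(d/\varepsilon)$ random bits to leading order. Deterministic transformations can replace almost all the randomness in the transitions of the chain. What remains is essentially the cost of one starting point on a coarse lattice.

Two questions are left open. The second-order term lies between $-O(d)$ and $O(d\log\log d)$, and we do not know its true order. We also do not know whether the optimal number of bits is compatible with the best known number of evaluations.

---

# Supplement

## S-1 Results used from the literature

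**(R1)** (Grötschel et al., 1988, Chapter 4.) Let a convex body be given by weak membership tests, contain a known ball of radius $2^{-\mathrm{poly}}$, and lie in a ball of radius $2^{\mathrm{poly}}$. In deterministic polynomial time one can minimize a linear function over it to within $2^{-\mathrm{poly}}$. Through epigraphs, the same holds for Lipschitz convex functions that can be evaluated to any precision. In $\mathbb R^d$, one can also find a rational affine image of the body between $B$ and $d^2B$.

**(R2)** (Pisier, 1989, Chapters 1–3.) Urysohn's inequality states that $\operatorname{vol}K\le(\mathbb E\sup_{x\in K}\theta\cdot x)^d\operatorname{vol}B$, for $\theta$ uniform on the sphere. Together with the theorem of Figiel, Tomczak-Jaegermann and Pisier, it gives the following. Every origin-symmetric convex body $K_0$ admits a positive definite $M_0$ with
$$\mathbb E\|M_0g\|_{K_0}\le1,\qquad\det M_0\ge(C\ell)^{-d}\operatorname{vol}K_0 .$$

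**(R3)** Marginals of log-concave functions are log-concave (Prékopa's theorem). A log-concave random vector $X$ has Poincaré constant at most $C\,\mathbb E|X|^2$ (Kannan et al., 1995, with Cheeger's inequality).

**(R4)** (See Vershynin, 2018.)

1. Let $T$ be bounded, $\omega=\mathbb E\sup_{a\in T}a\cdot g$ and $p\ge1$. Then $T$ has a $(C\omega/\sqrt p)$-net of at most $e^p$ points.
2. A convex 1-Lipschitz function of $g$, or of independent variables in $[-1,1]$, exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$.
3. Let $\Gamma$ be a $k\times d$ matrix of independent signs, $|a|=1$ and $2\le m\le k\le d$. Then $|\Gamma a|^2-k$ has $L^m$ norm at most $C\sqrt{km}$, and $\|\Gamma\|_{\rm op}$ has $L^m$ norm at most $C\sqrt d$.

**(R5)** (Margulis and Gabber–Galil; see Hoory et al., 2006, Section 8.) For every $n$ there is a list of 16 permutations of $\{1,\dots,n^2\}$, closed under inverses, whose average has norm at most $0.95$ on mean-zero functions. They are computable in time polynomial in $\log n$.

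**(R6)** The values of a random polynomial of degree less than $t$ over $\mathbb F_{2^n}$ are uniform and $t$-wise independent. The polynomial costs $tn$ bits.

**(R7)** (Lasry and Lions, 1986.) For bounded $\psi$, the function
$$\tilde\psi(x)=\sup_y\inf_v\big\{\psi(v)+|y-v|^2/8-|x-y|^2/4\big\}$$
has a $\frac12$-Lipschitz gradient.

We also use the following consequence of Jensen's inequality. For convex $\phi$ and $v$ uniform on $[-1,1]^d$,
$$\mathbb E\phi(v)\le\mathbb E\phi(z)\le\mathbb E\phi(2g).\tag{S.1}$$

## S-2 Proof of Theorem 2.2

In each part we run the algorithm on a reference input with every seed. At most $N=2^bq$ points are queried. We then build a second input that agrees with the first at those points, but whose answer is smaller by a factor exceeding $e^{2\varepsilon}$. The outputs coincide seed by seed, so the algorithm cannot succeed on both with probability greater than $1/2$.

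**(a)** Take $2B$ as the reference. Let $P$ be the convex hull of $B$ and the queried points in $2B$. Suppose that $s^2\le3/4$ and $Ns^{d-1}\le1$.

A spherical cap of angular radius $\arcsin s$ has normalized measure at most $s^{d-1}/2$. So at least half of all directions $\theta$ lie outside the caps around the directions of the queried points. For these, $\sup_{x\in P}\theta\cdot x\le2\sqrt{1-s^2}$. Hence
$$\mathbb E\sup_{x\in P}\theta\cdot x\le2(1-s^2/4).\tag{S.2}$$
By (R2), $\operatorname{vol}P\le e^{-ds^2/4}\operatorname{vol}(2B)$. Taking $s^2=9\varepsilon/d$ gives the contradiction.

**(b)** Let $B'$ be the unit ball of $\mathbb R^{d-1}$, and take $2B'\times[-2,2]$ as the reference. Form $P\subset2B'$ as in (a), from the projections of the queried points in this cylinder. The second body has section $(1-t)2B'+tP$ at height $t=(x_d+2)/4\in[0,1]$.

Put $s^2=56\varepsilon/(d-1)$ and suppose that $Ns^{d-2}\le1$. By (S.2) and (R2), the section volumes satisfy $v(t)\le v(0)e^{-\tau t}$ with $\tau=14\varepsilon\le1$. The function $v(t)e^{\tau t}$ is log-concave and maximal at $0$, so it is nonincreasing. The mean of $t$ is therefore at most its mean under the density proportional to $e^{-\tau t}$ on $[0,1]$. That mean is at most $\frac12-\frac\tau{13}<\frac12e^{-2\varepsilon}$, while the reference mean is $\frac12$.

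**(c)** Take $h(x)=|x|^2/2$ and put $a=3\varepsilon$. Let $\psi=0$ within distance $6\sqrt a$ of the queried points, and $\psi=a$ elsewhere. In (R7) we have $0\le\tilde\psi\le a$, and $\tilde\psi(x)=\psi(x)$ whenever $\psi$ is constant within distance $5\sqrt a$ of $x$.

Thus $h+\tilde\psi$ is in the stated class and agrees with $h$ near every query. It equals $h+a$ outside $N$ balls of radius $11\sqrt a$. Each ball has Gaussian measure at most $(121ea/d)^{d/2}\le(1000\varepsilon/d)^{d/2}$. If the claimed bound fails, the ratio of the two integrals is less than $e^{-3\varepsilon}+\varepsilon/21\le e^{-2\varepsilon}$. ∎

## S-3 Proof of Proposition 3.1

Let $\mathcal D$ be the set of pairs $(m,M)$ with $|m|\le d^2$, $M$ symmetric and $d^{-1}I\preceq M\preceq d^3I$. On $\mathcal D$ define
$$F(m,M)=d\,\mathbb E\|m+Mz\|_K-\log\det M+d^{-7}\big(|m|^2+\|M\|_F^2\big).$$

**A good pair exists.** The average of $\operatorname{vol}(K\cap(2m-K))$ over $m\in K$ is $2^{-d}\operatorname{vol}K$. So for some $m_0\in K$, the symmetric body $K_0=(K-m_0)\cap(m_0-K)\subset d^2B$ has at least this volume. Since $m_0+K_0\subset K$ and $\|\cdot\|_K\le|\cdot|$,
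$$\|m_0+x\|_K\le1+d^2(\|x\|_{K_0}-1)_+ .$$

Take $M_0$ from (R2). The norm $x\mapsto\|M_0x\|_{K_0}$ has Gaussian mean at most $1$, so it is 2-Lipschitz, and $\|M_0\|_{\rm op}\le2d^2$. By (R4), $\mathbb E\|m_0+M_0g/\ell\|_K\le2$.

By (S.1), the matrix $M_1=M_0/(2\ell)+I/d$ satisfies $\mathbb E\|m_0+M_1z\|_K\le3$. Also $(m_0,M_1)\in\mathcal D$ and $\det M_1\ge(C\ell^2)^{-d}\operatorname{vol}K$. Hence
$$\min_{\mathcal D}F\le-\log\operatorname{vol}K+Cd\log\ell.\tag{S.3}$$

**A good pair can be found.** Let $x^*$ minimize $F$. By the sum rule for subdifferentials, we can choose subgradients $\xi(z)$ of $(m,M)\mapsto d\|m+Mz\|_K$ at $x^*$ whose mean $\bar\xi$ satisfies the first-order optimality condition on $\mathcal D$. They obey $|\xi(z)|\le2d^{3/2}$.

Use (R6) to draw polynomially many pairwise independent sign vectors from $2d$ bits. Let $\hat F$ and $\hat\xi$ be the empirical versions of $F$ and $\bar\xi$. For any prescribed $\kappa=1/\mathrm{poly}$, Chebyshev's inequality gives $|\hat\xi-\bar\xi|\le\kappa$ with high probability. Strong convexity then gives, for all $x\in\mathcal D$,
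$$\hat F(x)\ge\hat F(x^*)-\kappa|x-x^*|+d^{-7}|x-x^*|^2 .$$
By (R1), compute $\hat x=(m,M)\in\mathcal D$ with $\hat F(\hat x)\le\min\hat F+\kappa$. Then $|\hat x-x^*|^2\le d^7\kappa(1+\operatorname{diam}\mathcal D)$. Since $F$ is $\mathrm{poly}$-Lipschitz on $\mathcal D$, a small enough $\kappa$ gives $F(\hat x)\le\min F+1$.

**The affine image.** Put $v=\mathbb E\|m+Mz\|_K$. From (S.3),
$$dv+\log\frac{\operatorname{vol}K}{\det M}\le Cd\log\ell.\tag{S.4}$$
By (S.1) and Markov's inequality, at least half of $m+M[-1,1]^d$ lies in $2vK$. So $\det M\le2v^d\operatorname{vol}K$, and (S.4) gives $v-\log v\le C\log\ell$. In particular $\|m\|_K\le v\le\ell$.

Let $K'=M^{-1}(2\ell K-m)$. For $t=\max\{1,\|m+Mz\|_K/\ell\}$, convexity gives $\|m+Mz/t\|_K\le2\ell$. Hence $\|z\|_{K'}\le t$ and $\mathbb EV(z)\le2d$. Inequality (S.4) gives $\operatorname{vol}K'\le\ell^{Cd}$, and the definition of $\mathcal D$ gives $K'\subset\mathrm{poly}\cdot B$.

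Finally, write $V(x)=\max_{a\in T}a\cdot x$, where $T$ is compact, convex and contains $0$. By Khintchine's inequality, $|a|/(2\sqrt2)\le\mathbb E(a\cdot z)_+\le2d$ for $a\in T$. Thus $V$ is $6d$-Lipschitz. ∎

## S-4 Proof of Proposition 3.2

**(a)** Start from the block diagonal matrix whose blocks are $r\times r$ Hadamard matrices divided by $\sqrt r$. Multiply its rows by independent signs to get $Q$. Each $\pm\sqrt r\,q_i$ is then a uniform sign vector on one block, so Jensen's inequality gives $\mathbb EV(\pm\sqrt r\,q_i)\le2d$.

By (R4), with probability at least $1-Cde^{-c\ell^2}$ we have $V(\pm q_i)\le d\ell/\sqrt r\le L$ for all $i$.

**(b)** Conditioning on the absolute values $|g_i|$ and using convexity gives
$$\mathbb EV(g)\le\mathbb E\max_i|g_i|\cdot\mathbb EV(z)\le d\ell.\tag{S.5}$$
Let the entries of $\Gamma$ be $k$-wise independent signs. By (R6) this costs $O(k\ell)=O(d)$ bits. Put $p=\lfloor c_0k\rfloor$ for a small absolute constant $c_0\le1/4$.

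The quantities $(|\Gamma a|^2-k)^{2p}$ and $\operatorname{tr}(\Gamma\Gamma^{\mathsf T})^p$ are polynomials of degree at most $k$ in the entries. Their means are therefore the same as for independent signs. By (R4) and Markov's inequality, for every unit vector $a$,
$$\Pr(|\Gamma a|^2<k/2)\le e^{-2p},\qquad\Pr(\|\Gamma\|_{\rm op}>C\sqrt d)\le ke^{-2p}.$$

By (S.5) and (R4), $T$ has a net of at most $e^p$ points with radius $\rho\le C\sqrt d\,\ell^{3/2}$. With high probability, the norm bound holds and every net point $a_0$ satisfies $|a_0|\le\sqrt{2/k}\,|\Gamma a_0|$. Then for all $a\in T$,
$$|a|\le\rho+\sqrt{2/k}\,\big(|\Gamma a|+C\sqrt d\,\rho\big)\le\sqrt{2/k}\,|\Gamma a|+C\sqrt d\,\ell^2.\tag{S.6}$$

Now $U_\beta(y)=G(Qy)+(1-\beta)|y|_1$, where
$$G(x)=-\log\int e^{-\beta V(x+\Gamma^{\mathsf T}u)-|u|_1}\,du$$
is convex by (R3). Subadditivity of $V$, and a translation of $u$, give respectively
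$$G(x+x')\le G(x)+V(x'),\qquad G(x+\Gamma^{\mathsf T}v)\le G(x)+|v|_1 .$$
Let $a$ be any subgradient of $G$. The first inequality gives $a\in T$. The second gives $|\Gamma a|_\infty\le1$, so $|\Gamma a|\le\sqrt k$. By (S.6), $|a|\le C\sqrt d\,\ell^2$. Since $|y|_1$ is $\sqrt d$-Lipschitz, $U_\beta$ is $L$-Lipschitz. ∎

## S-5 Proofs of the lattice estimates

### S-5.1 Proof of Lemma 3.3

Let $Y_x$ round each coordinate of $x$ independently to a neighbouring integer, with $\mathbb EY_x=x$. Then
$$\Pr(Y_x=p)=\tau(x-p),\qquad\tau(s)=\prod_i(1-|s_i|)_+ .$$
The function $\tau$ is also a probability density, with independent centred coordinates in $[-1,1]$.

**(a)** Bound $U$ below by a supporting affine function, whose slope has norm at most $\eta$. Hoeffding's lemma then gives
$$\mathbb Ew(Y_x)\le e^{\eta^2/8}w(x),\qquad\int\tau(x-p)w(x)\,dx\le e^{\eta^2/2}w(p).\tag{S.7}$$
Integrate the first inequality over $x$, and sum the second over $p$.

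**(b)** Put $\bar\phi(x)=\mathbb E\phi(Y_x)$ and $D_\phi(x)=\sum_i\mathbb E(\Delta_i\phi)^2$. Here $\Delta_i\phi$ is the change in $\phi(Y_x)$ when coordinate $i$ is rounded up instead of down. The Jensen and Efron–Stein inequalities give, almost everywhere,
$$|\nabla\bar\phi|^2\le D_\phi,\qquad\operatorname{Var}\phi(Y_x)\le D_\phi(x)/4 .$$

The edge $\{p,p+e_i\}$ enters $D_\phi(x)$ with coefficient
$$\mathbf 1\{p_i\le x_i<p_i+1\}\prod_{j\ne i}(1-|x_j-p_j|)_+ .$$
This is a product probability density centred at the midpoint of the edge. Arguing as in (S.7), and using $e^{\eta/2+\eta^2/2}\le2$, we get
$$\int D_\phi=\sum_{p\sim p'}(\phi(p)-\phi(p'))^2,\qquad\int D_\phi\,w\le2\mathcal E_w(\phi).$$
Subtract a constant from $\phi$ so that $\int\bar\phi\,w=0$. The continuous Poincaré inequality then gives
$$\int\mathbb E[\phi(Y_x)^2]\,w(x)\,dx\le\big(2C_P+\tfrac12\big)\mathcal E_w(\phi).\tag{S.8}$$

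It remains to pass from the weight $w(x)$ to the lattice weight. Put $\psi=\phi\sqrt w$, and fix a subgradient $a(p)$ of $U$ at each lattice point. On an edge $p'=p\pm e_i$ with $U(p')\le U(p)$,
$$\psi(p')-\psi(p)=(\phi(p')-\phi(p))\sqrt{w(p')}+\psi(p)\big(e^{(U(p)-U(p'))/2}-1\big).$$
Convexity gives $U(p)-U(p')\le|a_i(p)|\le\frac12$, so the last bracket is at most $|a_i(p)|$. Squaring and summing,
$$\sum_{p\sim p'}(\psi(p)-\psi(p'))^2\le2\mathcal E_w(\phi)+4\eta^2\sum_p\psi(p)^2 .$$
Therefore
$$\sum_p\psi(p)^2=\int\mathbb E\psi(Y_x)^2\,dx\le\int\bar\psi^2+\tfrac12\mathcal E_w(\phi)+\eta^2\sum_p\psi(p)^2 .$$

By Cauchy–Schwarz and (S.7), $\bar\psi(x)^2\le e^{\eta^2/8}w(x)\,\mathbb E\phi(Y_x)^2$. Insert (S.8) and absorb the last term using $\eta^2\le1/4$. This gives $\sum\phi^2w\le3(1+C_P)\mathcal E_w(\phi)$. ∎

### S-5.2 Proof of Proposition 3.4

**(a)** Let $m(y)=\sum_{u\in\delta'\mathbb Z^k}w(y,u)$. By the choice of $\delta'$, the number $\delta'^km(y)$ is an $(\varepsilon/100)$-estimate of $e^{-U_\beta(y)}$. Now apply Lemma 3.3(a) to $U_\beta(\delta\,\cdot)$, with $\eta^2=\delta^2L^2\le\varepsilon/100$. Only upper bounds on the spacings were used, so they may be halved.

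**(b)** Let $\phi_y$ and $\sigma_y^2$ be the conditional mean and variance of $\phi$ given $y$, under $\mu_\beta$.

If $\sigma_y>0$, then $|y|\le\mathrm{poly}$. In that case $\Psi_\beta(y,u)\ge|u|$ everywhere, and $\Psi_\beta(y,u)\le\mathrm{poly}$ on $[0,1]^k$. So the density proportional to $w(y,\cdot)$ has polynomial second moment. Applying (R3) and Lemma 3.3(b) in the variable $u/\delta'$ gives
$$\sum_ym(y)\sigma_y^2\le\mathrm{poly}\cdot\mathcal E_w(\phi).\tag{S.9}$$

The density proportional to $e^{-U_\beta}$ also has polynomial second moment. The same two results, in the variable $y/\delta$, give
$$\min_c\sum_ym(y)(\phi_y-c)^2\le\mathrm{poly}\cdot\sum_{y\sim y'}m(y)(\phi_y-\phi_{y'})^2 .$$
Since $w(y,u)\le e^{1/10}w(y',u)$, Jensen's inequality gives
$$m(y)(\phi_y-\phi_{y'})^2\le2\sum_uw(y,u)\big(\phi(y,u)-\phi(y',u)\big)^2+3m(y')\sigma_{y'}^2 .$$
Each $y'$ has $2d$ neighbours. Sum over edges, apply (S.9), and use the law of total variance. ∎

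## S-6 Proof of Proposition 3.5

### S-6.1 Composing permutations with a short seed

For a list of permutations of a finite set, let $\lambda$ be the norm of their average on mean-zero functions. The following lemma is the derandomized squaring of Rozenman and Vadhan (2005).

**Lemma S.1.** *Suppose the list has $D\le\mathrm{poly}$ members, $D$ is a power of four, and $\lambda\le1-1/\mathrm{poly}$. For $1\le t\le\mathrm{poly}$, one can generate from $O(t+\ell)$ bits, in polynomial time, a word of polynomial length in these permutations whose average has $\lambda\le2^{-t}$.*

*Proof.* Let $P_i$ be the unitary operators of the permutations. Let $H$ be the transition matrix of a power of the graph in (R5) on $\{1,\dots,D\}$, with norm at most $\nu$ on mean-zero vectors. Replace the list by the products $P_iP_j$ over the edges of this graph. This doubles the word length and adds $O(\log(1/\nu))$ bits. The size of the list remains a power of four.

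Write $H=(1-\nu)H_0+\nu H_1$, where every entry of $H_0$ is $1/D$ and $\|H_1\|_{\rm op}\le1$. The new average is $D^{-1}\sum_{i,j}H_{ij}P_iP_j$, so
$$\lambda_{\rm new}\le(1-\nu)\lambda^2+\nu .$$

With $\nu=1/100$, the gap $1-\lambda$ grows by a factor of at least $1.2$ while $\lambda\ge1/4$, and the bound $\lambda\le1/4$ persists once reached. So $O(\ell)$ rounds give $\lambda\le1/4$.

Next put $\lambda_j=2^{-1-2^j}$. If $\lambda\le\lambda_j$, a round with $\nu=\lambda_j^2$ gives $\lambda\le\lambda_{j+1}$ and adds $O(2^j)$ bits. Stop when $2^j\ge t$. These rounds add $O(t)$ bits and multiply the word length by $O(t)$. ∎

### S-6.2 The state space

Write $\Psi=\Psi_\beta$, $w=e^{-\Psi}$ and $N=\sum_\Lambda w$. Put $\Theta=\lceil C_1d\log\ell\rceil$, with $C_1$ fixed below. By homogeneity, and Proposition 3.4(a) for both spacings, $\sum_\Lambda e^{-\Psi/2}\le2^{d+k+1}N$. Hence
$$\sum_{\Psi(x)\ge\Theta}(1+\Psi(x))\,w(x)\le e^{-\Theta/3}N.\tag{S.10}$$

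Fix a deterministic polynomial-time routine returning an integer $n(x)$ with $|n(x)-2^\Theta\sqrt{w(x)}|\le1$. It evaluates $V$ by bisection. Call $x\in\Lambda$ *inner* if $n(x)\ge2^d$. Call it a *border* point if it is not inner but has an inner neighbour.

Inner points have $\Psi\le2\Theta\le d^2$, and all other points have $\Psi\ge\Theta$. At inner and border points,
$$n(x)^2=(1+O(2^{-d}))\,4^\Theta w(x).\tag{S.11}$$

Let $\Omega$ consist of the pairs $(x,j)$ with $x$ inner or border and $1\le j\le n(x)^2$. The pairs above each inner point form one *block*. All border pairs together form one further block. We pad it with dummy states to a square size, which at most quadruples it.

By (S.10) and (S.11), $|\Omega|=(1+O(2^{-d}))4^\Theta N$, and the border block is a fraction at most $5e^{-\Theta/3}$ of $\Omega$. The lattice point of a uniform state is within $O(2^{-d})$ of $\mu_\beta$ in total variation.

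### S-6.3 The moves and their spectral gap

We use two kinds of permutation of $\Omega$.

- **Additive moves.** The edges of $\Lambda$ in each of the $d+k$ directions split by parity into two matchings. For each matching, swap $(x,j)$ with $(x',j)$ whenever $\{x,x'\}$ is a matched edge with an inner endpoint and $j\le\min\{n(x),n(x')\}^2$. Fix all other states.
- **Slice moves.** Apply one of the 16 permutations in (R5) within every block.

Add identities so that they form at least half the list and its length is a power of four. The average operator is then self-adjoint and positive semidefinite.

For $\phi:\Omega\to\mathbb R$, put $\mathcal F(\phi)=\sum_P\|\phi\circ P-\phi\|^2$, where $P$ runs over the list and the norm uses counting measure. Let $\phi_0$ be the blockwise average of $\phi$. By (R5),
$$\|\phi-\phi_0\|^2\le C\mathcal F(\phi),\qquad\text{and so}\qquad\mathcal F(\phi_0)\le\mathrm{poly}\cdot\mathcal F(\phi).$$

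Regard $\phi_0$ as a function on $\Lambda$, giving every non-inner point the border value. Every edge on which it varies has an inner endpoint. By (S.11) and Proposition 3.4(b),
$$\min_c\|\phi_0-c\|^2\le C4^\Theta\mathcal V_w(\phi_0)\le\mathrm{poly}\cdot4^\Theta\mathcal E_w(\phi_0)\le\mathrm{poly}\cdot\mathcal F(\phi_0).$$
Thus $\min_c\|\phi-c\|^2\le\mathrm{poly}\cdot\mathcal F(\phi)$, which gives $\lambda\le1-1/\mathrm{poly}$.

### S-6.4 The starting point and the run

Let $\sigma$ be a power of two in $[1/(2\ell),1/\ell]$, and put $J=2\sigma/\delta\le40\ell^2\sqrt{d/\varepsilon}$. Start uniformly in
$$\Omega_0=\big\{((y,0),j):\ y\in\delta\{-J/2,\dots,J/2-1\}^d,\ 1\le j\le4^{\Theta-3d}\big\}.$$
This costs at most $d\log_2J+2\Theta$ bits.

We can write $y=\delta\lfloor y'/\delta\rfloor$ with $y'$ uniform on $[-\sigma,\sigma]^d$. By (S.1) and (S.5), $\mathbb EV(Qy')\le2d$. By (R4), $V(Qy')\le3d$ except with probability $e^{-c\ell^2}$. Rounding adds at most $d\delta L\le d$.

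So, except with that probability, $\Psi(y,0)\le4d$. Then $n(y,0)\ge2^{\Theta-3d}$, and the start is an inner state of $\Omega$.

By Proposition 3.4(a), (3.1) and $\delta'^{-k}=2^{O(d)}$,
$$\frac{|\Omega|}{|\Omega_0|}\le4\cdot64^d\,(2\sigma)^{-d}\,\delta'^{-k}I(\beta)\le W:=\ell^{C_0d},$$
where $C_0$ does not depend on $C_1$. Choose $C_1$ so that $We^{-\Theta/3}\le e^{-d}$.

Apply an independent word from Lemma S.1 with $\lambda\le e^{-d}/W$. This costs $O(d\log\ell)$ bits. Restricted to inner states, the initial law has density at most $W$ with respect to the uniform law on $\Omega$. So the final law is within $e^{-c\ell^2}+\lambda\sqrt W$ of uniform.

The implementation returns "fail" if the start is not an inner state or if the walk enters the border block. It therefore never computes a permutation of that block. Every prefix of a fixed word is a bijection, so at each step the probability of being in the border block is at most $5We^{-\Theta/3}\le5e^{-d}$. There are only polynomially many steps.

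Otherwise the implementation returns the final lattice point. Adding the error terms and the bit counts, and padding the seed to even length, proves the proposition. ∎

## S-7 Proof of Theorem 2.1

### S-7.1 Convex bodies

Let $K$ satisfy the assumptions of (R1).**Preparation.** Choose a power of four $r\in(d/(4\ell),d/\ell]$. Take the product of $K$ with a cube of dimension less than $r$, so that the dimension becomes a multiple of $r$. Since $\log(d/\varepsilon)=O(\ell)$, this changes the bit bound by $O(d)$. Use (R1) to arrange $B\subset K\subset d^2B$, and run Algorithm 3.1. A clock enforces the time bound if its first step fails.

**The path.** Put $\Phi(\beta)=\log\sum_\Lambda e^{-\Psi_\beta}$. By Proposition 3.4(a), $\Phi(1)-\Phi(0)$ is within $\varepsilon/25$ of $\log I(1)-\log I(0)$.

The derivative $\Phi'(\beta)=\mathbb E_{\mu_\beta}(\Psi_0-\Psi_1)$ is nondecreasing. Since $|\Psi_0-\Psi_1|\le\mathrm{poly}\cdot\Psi_\beta$, (S.10) gives $|\Phi'|\le\mathrm{poly}$. A Riemann sum with polynomially many nodes therefore has error at most $\varepsilon/10$.

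**The averages.** Let $G_\beta(s)$ be the value of $\Psi_0-\Psi_1$ at $X_\beta(s)$, computed to within $\varepsilon/20$, and $0$ on failure. Then $|G_\beta|\le\mathrm{poly}$. Proposition 3.5 and (S.10) give $|\mathbb EG_\beta-\Phi'(\beta)|\le\varepsilon/10$.

An $O(\ell)$-th power of the graph in (R5) on $\{0,1\}^S$ has polynomial degree, and its norm $\nu$ on mean-zero functions is below any prescribed inverse polynomial. The average of $G_\beta$ over the neighbours of a uniform $s$ has mean $\mathbb EG_\beta$ and variance at most $\nu^2\cdot\mathrm{poly}$. By Chebyshev's inequality and a union bound, with high probability all these averages are within $\varepsilon/10$ of their means.

The total error in $\log\operatorname{vol}K$ is then less than $\varepsilon/2$, and $S+O(d)$ bits have been used.

### S-7.2 General integrands

Put $h_*=\min h$ and $v(t)=\operatorname{vol}\{h\le t\}$, and fix a rational $\zeta\in[\varepsilon/20,\varepsilon/10]$.

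The body $\{(x,t):h(x)\le t\le R+2\}$ contains the unit ball around $(0,R+1)$. By (R1) we can find $x_1$ and $t'$ with $h(x_1)\le t'\le h_*+\zeta/3$. Put $t_j=t'+\zeta/3+j\zeta$ for $j\ge0$. Contracting $B$ towards $x_1$ by the factor $\zeta/(3R)$ gives a known ball inside every level set $\{h\le t_j\}$.

We have $\int f=\int e^{-t}v(t)\,dt$. Since $v$ is nondecreasing and $t_0-\zeta\le h_*$, the sum
$$\zeta\sum_{j\ge0}e^{-t_j}v(t_j)$$
is a $\zeta$-estimate of $\int f$.

Convexity gives $v(h_*+t)\le t^dv(h_*+1)$ for $t\ge1$, while $\int f\ge e^{-h_*-1}v(h_*+1)$. So the terms with $j\zeta>d^2$ contribute at most $e^{-d}\int f$.

Polynomially many level sets remain. Each satisfies the assumptions of (R1), and none depends on the seed. Apply Section S-7.1 to all of them with the same random bits. A union bound gives an $\varepsilon$-estimate of $\int f$ with probability at least $1-d^{-A}$. ∎
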